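# Short proofs for randomized preconditioning of kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz, Epperly, Frangella, Tropp, and Webber proved that randomly pivoted Cholesky (RPCholesky) gives an effective preconditioner for kernel ridge regression when the kernel eigenvalues decay. We give a short, self-contained proof of this theorem with the same hypotheses and constants. The earlier analysis of a nonlinear matrix iteration is replaced by two applications of the Cauchy–Schwarz inequality and one elementary integral. We also prove the companion guarantee for the KRILL preconditioner, with explicit parameters and without invoking a subspace embedding theorem.

## 1 Motivation

Fitting a kernel ridge regression (KRR) model to $N$ data points leads to a dense linear system that is expensive to factorize. Preconditioned conjugate gradient (PCG) avoids the factorization, but its speed depends on the preconditioner. Díaz et al. [1] proposed RPCholesky preconditioning for the full-data problem and KRILL preconditioning for a restricted problem. They deduced their guarantees from two substantial results: the RPCholesky error bound of Chen et al. [2] and the sparse embedding theorem of Cohen [3].

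We prove both guarantees without using either result. Our main contribution is the proof of the RPCholesky guarantee (Theorem 1) in Section 4.1. Every Cholesky residual inherits the small eigenvalue tail of the kernel matrix. A residual with a large trace must therefore concentrate that trace on a few eigenvalues, which forces the next random pivot to make progress on average.

Section 4.2 treats the KRILL guarantee (Theorem 2), and Appendix A covers blocked RPCholesky. Neither is needed for Theorem 1.

### 1.1 Notation

Matrices are real, arithmetic is exact, and logarithms are natural. We write $A^*$ for the transpose, $A^\dagger$ for the pseudoinverse, and $A(\mathsf S,\mathsf T)$ for a submatrix, with a colon standing for all indices. The symbol $\preceq$ is the positive-semidefinite (psd) order, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We use $\|\cdot\|$ for the Euclidean and spectral norms. For positive-definite $M$, put $\|z\|_M=(z^*Mz)^{1/2}$ and $\kappa(M)=\|M\|\,\|M^{-1}\|$.

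## 2 Algorithms and guarantees

This section recalls the two preconditioners of [1] and states the results to be proved.

### 2.1 Full-data kernel ridge regression

For a psd matrix $A\in\mathbb R^{N\times N}$ and a regularization parameter $\mu>0$, the full-data problem is
$$
(A+\mu I)\beta=y.
$$

#### 2.1.1 RPCholesky preconditioning

RPCholesky with block size one starts from the residual $R_0=A$. Given $R_j\neq0$, it draws a pivot $s$ and eliminates it:
$$
\mathbb P\{s=i\mid R_0,\dots,R_j\}=\frac{R_j(i,i)}{\operatorname{tr}R_j},
\qquad
R_{j+1}=R_j-\frac{R_j(:,s)\,R_j(s,:)}{R_j(s,s)}.
\tag{1}
$$
If $R_j=0$, then $R_{j+1}=0$. Each step subtracts a psd matrix and leaves a Schur complement, so
$$
0\preceq R_{j+1}\preceq R_j\preceq A.
\tag{2}
$$
After $r$ steps, the approximation is $\widehat A=A-R_r$ and the preconditioner is $P=\widehat A+\mu I$.

#### 2.1.2 Theoretical guarantees

The number of steps required depends on the following quantity from [1].

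**Definition 1 (Tail rank).** The *$\mu$-tail rank* $\operatorname{rank}_\mu(A)$ is the least integer $\rho\ge0$ for which $\sum_{i>\rho}\lambda_i(A)\le\mu$.

**Theorem 1 (RPCholesky preconditioning [1, Thm. 1]).** *Suppose that $A$ is psd, $\mu>0$, and $\delta,\varepsilon\in(0,1)$. Form $P$ from $r$ steps of (1), where*
$$
r\ge\operatorname{rank}_\mu(A)\,\bigl(1+\log(\operatorname{tr}A/\mu)\bigr).
\tag{3}
$$
*Then the event*
$$
\kappa\bigl(P^{-1/2}(A+\mu I)P^{-1/2}\bigr)\le 3/\delta
\tag{4}
$$
*has probability at least $1-\delta$. On this event, the PCG iterates for $(A+\mu I)\beta=y$, started from zero, obey*
$$
\|\beta^{(t)}-\beta\|_{A+\mu I}\le\varepsilon\,\|\beta\|_{A+\mu I}
\qquad\text{for all } t\ge\delta^{-1/2}\log(2/\varepsilon).
$$

When $A=0$, we read the right-hand side of (3) as zero.

### 2.2 Restricted kernel ridge regression

For a set $\mathsf S$ of $k$ centers, the restricted problem is
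$$
M\widehat\beta=A(\mathsf S,:)\,y,
\qquad\text{where}\quad
M=A(\mathsf S,:)A(:,\mathsf S)+\mu A(\mathsf S,\mathsf S).
$$

#### 2.2.1 KRILL preconditioning

A *sparse sign embedding* $\Phi\in\mathbb R^{d\times N}$ has independent columns. Each column is supported on a uniformly random set of $\zeta$ rows, where its entries are independent and uniform on $\{\pm\zeta^{-1/2}\}$. The KRILL preconditioner is
$$
P=A(\mathsf S,:)\,\Phi^*\Phi\,A(:,\mathsf S)+\mu A(\mathsf S,\mathsf S).
$$

#### 2.2.2 Theoretical guarantees

Díaz et al. take $\zeta=\mathcal O(\log(k/\delta))$ and $d=\mathcal O(k\log(k/\delta))$ from [3] without specifying constants. The version below has the same orders, with constants supplied by our proof.

**Theorem 2 (KRILL preconditioning, cf. [1, Thm. 2]).** *Suppose that $A$ is psd, $\mu>0$, $M$ is nonsingular, and $\delta,\varepsilon\in(0,1)$. Choose integers $\zeta\le d$ with*
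$$
\zeta\ge128\log(2k/\delta)
\qquad\text{and}\qquad
d\ge256\,k\log(2k/\delta).
$$
*Then the event $\kappa(P^{-1/2}MP^{-1/2})\le3$ has probability at least $1-\delta$. On this event, the PCG iterates for the restricted problem, started from zero, obey*
$$
\|\widehat\beta^{(t)}-\widehat\beta\|_M\le\varepsilon\,\|\widehat\beta\|_M
\qquad\text{for all } t\ge\log(2/\varepsilon).
$$

## 3 Background and comparisons with other proofs

We first list the textbook results that we use, and then relate our arguments to earlier ones.

**Preconditioned conjugate gradient.** Let $M$ and $P$ be positive definite, and put $\kappa=\kappa(P^{-1/2}MP^{-1/2})$. The PCG iterates for $Mz=b$, started from zero, satisfy [4, eq. 6.128]
$$
\|z^{(t)}-z\|_M
\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{t}\|z\|_M
\le2\,\mathrm e^{-2t/\sqrt\kappa}\,\|z\|_M.
\tag{5}
$$

**Matrix inequalities.** Theorem 1 uses Weyl's monotonicity principle: $R\preceq A$ implies $\lambda_i(R)\le\lambda_i(A)$ for every $i$ [5, §III.2]. Theorem 2 uses two facts about symmetric matrices. The Golden–Thompson inequality states that $\operatorname{tr}\mathrm e^{G+H}\le\operatorname{tr}(\mathrm e^G\mathrm e^H)$ [5, §IX.3], and the function $H\mapsto\operatorname{tr}\mathrm e^H$ is convex [6, Thm. 2.10].

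### 3.1 Proofs for full-data KRR

The difficulty in Theorem 1 lies in showing that $\mathbb E\operatorname{tr}R_r\le2\mu$. The passage from this estimate to (4) is brief, and we follow [1] for that part.

**The expected residual map.** Díaz et al. obtain the estimate by citing [2, Thm. 5.1], which is the closest earlier work. Its proof studies the matrix map $F(R)=R-R^2/\operatorname{tr}R$ in four stages.

1. It establishes that $F$ is monotone and concave in the psd order.
2. It applies a matrix Jensen inequality repeatedly to compare $\mathbb E R_r$ with the $r$th iterate of $F$.
3. It diagonalizes and averages to reduce to a worst-case matrix with two distinct eigenvalues.
4. It bounds the resulting recurrence by the solution of a differential equation.

**Determinant methods.** Epperly [7] and Divan and Gilles [8] instead sum over pivot sequences using determinant identities. Let $\tau=\sum_{i>\rho}\lambda_i(A)>0$, and let $e_m(A)$ be the $m$th elementary symmetric polynomial in the eigenvalues. For $\gamma>0$ and $r\ge\rho$, this approach gives
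$$
\mathbb P\{\operatorname{tr}R_r\ge(1+\gamma)\tau\}\le\frac{r!}{(r-\rho)!}\,(1+\gamma)^{\rho-r},
\qquad
\mathbb E\operatorname{tr}R_r\le\bigl((r+1)!\,e_{r+1}(A)\bigr)^{1/(r+1)}.
$$
We quote the first bound from Fang et al. [9, Lem. 3.1], who extend [7] to integral operators and whose account of [7] we follow. The second is [8, Thm. 3.1]. The papers [7, 9] also bound the spectral norm by following scalar trace functions of the residual.

These bounds are stronger than ours in many regimes, but neither supplies the estimate needed for Theorem 1. The first is vacuous for large $\rho$ when $\gamma$ and $r/\rho$ stay bounded, because $r!/(r-\rho)!\ge\rho!$. For the second, take $r\ge2$, one eigenvalue $(\mathrm e^{r-1}-1)\mu$, and $N-1$ equal eigenvalues summing to $\mu$. Then (3) holds with equality, yet the bound tends to $\mathrm e\mu>2\mu$ as $N\to\infty$ and then $r\to\infty$.

**Advantages of the direct argument.** Our proof follows a single sequence of numbers, $\mathbb E\operatorname{tr}R_j$. The one-step identity at its start and the scalar recurrence at its end both come from [2]. The new step, to our knowledge, is the passage between them in (7) and (8) below. These two lines replace stages 1–3, and a comparison of a sum with an integral handles stage 4. The proof needs no matrix concavity, worst-case matrix, or determinant identity, and it loses nothing in the constants.

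### 3.2 Proofs for restricted KRR

**Trace inequalities.** The plan of analyzing a sparse embedding through the trace exponential, one row at a time, is Cohen's [3]. It builds on the method of Ahlswede and Winter [10]. A complication is that fixing the number of nonzeros per column makes the rows dependent. Cohen's theorem covers arbitrary distortion, whereas KRILL needs only distortion $1/2$.

**Coupling with independent entries.** We remove the dependence by adapting a coupling that Heidary [11, §2] uses for the SparseStack distribution. Heidary applies it to the off-diagonal part of the Gram matrix and obtains the optimal embedding dimension through a longer moment calculation. We couple uniformly random supports of size $\zeta$ and retain the diagonal, which leaves a sum of independent rank-one psd matrices. To bound one summand, we use a standard Gaussian linearization, as in [12].

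## 4 Theoretical results

The two proofs in this section are independent of each other.

### 4.1 Proof of Theorem 1

Put $\rho=\operatorname{rank}_\mu(A)$ and $x_j=\mathbb E\operatorname{tr}R_j$. We first show that $x_r\le2\mu$.

By (1), the pivot $s$ has probability $R_j(s,s)/\operatorname{tr}R_j$ and lowers the trace by $\|R_j(:,s)\|^2/R_j(s,s)$. A column of $R_j$ with zero diagonal entry vanishes, so summing over $s$ gives
$$
x_j-x_{j+1}=\mathbb E D_j,
\qquad\text{where}\quad
D_j=\frac{\operatorname{tr}(R_j^2)}{\operatorname{tr}R_j},
\tag{6}
$$
with $D_j=0$ when $R_j=0$.

Since $R_j\preceq A$, the eigenvalues of $R_j$ after the first $\rho$ sum to at most $\mu$. By Cauchy–Schwarz,
$$
\operatorname{tr}R_j-\mu
\le\sum_{i\le\rho}\lambda_i(R_j)
\le\sqrt{\rho\operatorname{tr}(R_j^2)}
=\sqrt{\rho\,(\operatorname{tr}R_j)\,D_j}.
\tag{7}
$$
Take expectations and use Cauchy–Schwarz again, in the form $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$:
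$$
x_j-\mu\le\sqrt{\rho\,x_j\,(x_j-x_{j+1})}.
\tag{8}
$$

Suppose that $x_r>2\mu$. Then $\operatorname{tr}A=x_0\ge\dots\ge x_r>2\mu$, and in particular $\rho\ge1$. Square (8), divide by $\rho(x_j-\mu)^2$, and sum over $j$. The function
$$
\frac{x}{(x-\mu)^2}=\frac1{x-\mu}+\frac{\mu}{(x-\mu)^2}
$$
is positive and decreasing for $x>\mu$, so
$$
\frac r\rho
\le\sum_{j=0}^{r-1}\frac{x_j\,(x_j-x_{j+1})}{(x_j-\mu)^2}
\le\int_{2\mu}^{\operatorname{tr}A}\Bigl[\frac1{x-\mu}+\frac{\mu}{(x-\mu)^2}\Bigr]\mathrm dx
<\log\frac{\operatorname{tr}A}{\mu}+1.
\tag{9}
$$
This contradicts (3). Hence $x_r\le2\mu$.

It remains to pass to the preconditioner. By (2), we have $P\succeq\mu I$ and $0\preceq R_r\preceq(\operatorname{tr}R_r)I$. Therefore
$$
P\preceq A+\mu I=P+R_r\preceq\bigl(1+\operatorname{tr}R_r/\mu\bigr)P.
$$
The condition number in (4) is thus at most $1+\operatorname{tr}R_r/\mu$, whose expectation is at most $3$. Markov's inequality gives (4) with probability at least $1-\delta$. On that event, (5) bounds the relative error by
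$$
2\,\mathrm e^{-2t\sqrt{\delta/3}}\le2\,\mathrm e^{-t\sqrt\delta}\le\varepsilon
\qquad\text{for } t\ge\delta^{-1/2}\log(2/\varepsilon).
\qquad\blacksquare
$$

**Remark.** The same lines recover the general bound [2, Thm. 2.3]. Fix $\gamma>0$ and any $\rho\ge1$ with $\tau=\sum_{i>\rho}\lambda_i(A)>0$. In (7)–(9), replace $\mu$ by $\tau$ and the threshold $2\mu$ by $(1+\gamma)\tau$. It follows that $\mathbb E\operatorname{tr}R_r\le(1+\gamma)\tau$ whenever $r\ge\rho/\gamma+\rho\log\bigl(\operatorname{tr}A/(\gamma\tau)\bigr)$.

### 4.2 Proof of Theorem 2

A null vector of $A(:,\mathsf S)$ would be a null vector of $M$, so $A(:,\mathsf S)$ has rank $k$. Let the columns of $U\in\mathbb R^{N\times k}$ be an orthonormal basis for its range. The rows $u_i^*$ of $U$ satisfy $\sum_iu_iu_i^*=I$, so $\|u_i\|\le1$ and $\sum_i\|u_i\|^2=k$. Define
$$
\Delta=U^*\Phi^*\Phi U-I
\qquad\text{and}\qquad
\theta=4\log(2k/\delta).
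$$
The hypotheses become $\zeta\ge32\theta$ and $d\ge64k\theta$, and they imply $\zeta>64$. We will show that $\|\Delta\|\le1/2$ with probability at least $1-\delta$.

**Step 1: Pass to independent entries.** Put $p=\zeta/d$. For each column $j$, draw a uniformly random ordering of the $d$ rows, a uniform sign for each row, and a number $K_j\sim\operatorname{Binomial}(d,p)$, all independently. Let $\phi_j$ keep the first $\zeta$ signs in this ordering, and let $\psi_j$ keep the first $K_j$. Set the other entries to zero and scale both vectors by $\zeta^{-1/2}$. Then $\Phi=[\phi_j]$ is a sparse sign embedding, while $\Psi=[\psi_j]$ has independent entries, each nonzero with probability $p$.

Condition on $\Phi$. The signs outside the support of $\phi_j$ remain independent and uniform. Each row inside the support has a position in the ordering that is uniform on $\{1,\dots,\zeta\}$. Hence $\mathbb E[\psi_j\mid\Phi]=c\,\phi_j$, where
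$$
c=\frac{\mathbb E\min\{K_j,\zeta\}}{\zeta}
=1-\frac{\mathbb E|K_j-\zeta|}{2\zeta}
\ge1-\frac1{2\sqrt\zeta}.
$$
Here we used $\mathbb EK_j=\zeta$ and $\operatorname{Var}K_j\le\zeta$. In particular, $c^2\ge7/8$.

The columns $\psi_j$ are conditionally independent, and $\mathbb E[\|\psi_j\|^2\mid\Phi]=1=\|\phi_j\|^2$. Comparing entries gives $\mathbb E[\Psi^*\Psi-I\mid\Phi]=c^2(\Phi^*\Phi-I)$. Consequently,
$$
\mathbb E[G-I\mid\Phi]=c^2\Delta,
\qquad\text{where}\quad G=U^*\Psi^*\Psi U.
\tag{10}
$$

**Step 2: Bound one row.** The matrix $G$ is a sum of $d$ independent copies of $zz^*$, where
$$
z=\zeta^{-1/2}\sum_i\eta_i\xi_iu_i.
$$
The $\eta_i$ are Bernoulli variables with mean $p$, the $\xi_i$ are uniform signs, and all are independent. We have $\mathbb E\,zz^*=I/d$, and we claim that
$$
\mathbb E\bigl[\mathrm e^{4\theta\|z\|^2}zz^*\bigr]\preceq(3/d)\,I.
\tag{11}
$$

Condition on $\eta$, and put $C=\zeta^{-1}\sum_i\eta_iu_iu_i^*$, so that $16\theta C\preceq I/2$. Let $g\in\mathbb R^k$ be an independent standard Gaussian vector. The bounds $\cosh a\le\mathrm e^{a^2/2}$ and, for $0\le a\le1/2$, $(1-a)^{-1/2}\le\mathrm e^a$ give
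$$
\mathbb E_\xi\,\mathrm e^{8\theta\|z\|^2}
=\mathbb E_g\mathbb E_\xi\,\mathrm e^{4\sqrt\theta\,g^*z}
\le\mathbb E_g\,\mathrm e^{8\theta\,g^*Cg}
=\det(I-16\theta C)^{-1/2}
\le\mathrm e^{16\theta\operatorname{tr}C}.
$$
For a unit vector $v$, expanding the fourth power shows that $\mathbb E_\xi(v^*z)^4\le3(v^*Cv)^2$. By Cauchy–Schwarz,
$$
\mathbb E_\xi\bigl[\mathrm e^{4\theta\|z\|^2}(v^*z)^2\bigr]
\le\sqrt3\,(v^*Cv)\,\mathrm e^{8\theta\operatorname{tr}C}
=\frac{\sqrt3}{\zeta}\sum_i(v^*u_i)^2\,\eta_i\,\mathrm e^{\sum_ja_j\eta_j},
\tag{12}
$$
where $a_j=8\theta\|u_j\|^2/\zeta$. These numbers satisfy $a_j\le1/4$ and $p\sum_ja_j=8\theta k/d\le1/8$. Since $\mathrm e^{a_j}-1\le2a_j$,
$$
\mathbb E\bigl[\eta_i\,\mathrm e^{\sum_ja_j\eta_j}\bigr]
=p\,\mathrm e^{a_i}\prod_{j\ne i}\bigl(1+p(\mathrm e^{a_j}-1)\bigr)
\le p\,\mathrm e^{1/2}.
$$
The expectation of (12) is therefore at most $\sqrt{3\mathrm e}/d<3/d$, which proves (11).

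**Step 3: Sum the rows.** For $s\ge0$, Taylor's theorem and the bound $s\le\mathrm e^{3s}/(3\mathrm e)$ give
$$
\mathrm e^{\pm s}\le1\pm s+\tfrac12s^2\mathrm e^s\le1\pm s+\tfrac1{16}s\,\mathrm e^{4s}.
$$
Apply this to the eigenvalues of $\theta zz^*$, which has rank at most one. Taking expectations and using (11),
$$
\mathbb E\,\mathrm e^{\pm\theta zz^*}
\preceq\Bigl(1\pm\frac\theta d+\frac{3\theta}{16d}\Bigr)I
\preceq\mathrm e^{(\pm\theta+3\theta/16)/d}\,I.
$$
Golden–Thompson and independence let us remove the $d$ summands of $G$ one at a time, so $\mathbb E\operatorname{tr}\mathrm e^{\pm\theta G}\le k\,\mathrm e^{\pm\theta+3\theta/16}$. Jensen's inequality and (10) now yield
$$
\mathbb E\operatorname{tr}\mathrm e^{\pm\theta c^2\Delta}
\le\mathbb E\operatorname{tr}\mathrm e^{\pm\theta(G-I)}
\le k\,\mathrm e^{3\theta/16}.
$$
If $\|\Delta\|>1/2$, one of the two traces $\operatorname{tr}\mathrm e^{\pm\theta c^2\Delta}$ exceeds $\mathrm e^{7\theta/16}$. By Markov's inequality, this has probability at most $2k\,\mathrm e^{-\theta/4}=\delta$.

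When $\|\Delta\|\le1/2$, the sketched Gram matrix lies between $1/2$ and $3/2$ times $A(\mathsf S,:)A(:,\mathsf S)$. Adding the psd term $\mu A(\mathsf S,\mathsf S)$ gives $\frac12M\preceq P\preceq\frac32M$. The condition number is then at most $3$, and (5) bounds the relative error by $2\,\mathrm e^{-2t/\sqrt3}\le\varepsilon$ for $t\ge\log(2/\varepsilon)$. $\blacksquare$

## 5 Conclusions

The RPCholesky guarantee of Díaz et al. follows, with its original constants, from two properties of the algorithm. The residual $R$ stays below $A$ in the psd order, and one step removes $\operatorname{tr}(R^2)/\operatorname{tr}R$ from its trace on average. Cauchy–Schwarz turns these properties into a scalar recurrence, and integrating that recurrence produces both terms of the factor $1+\log(\operatorname{tr}A/\mu)$.

For KRILL, a coupling and a bound for one row suffice. We have not optimized the constants in Theorem 2, and the argument does not justify the practical choice $d=2k$ made in [1].

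## Appendix A Blocked randomly pivoted Cholesky

Díaz et al. remark that Theorem 1 extends to block size $B$ if $\operatorname{rank}_\mu(A)$ is replaced by $\operatorname{rank}_\mu(A)+B$ in (3). The blocked method is analyzed in [13, Thm. 4.2]. Our argument gives this extension when combined with the unbiased estimator used for column sampling in [14, 15].

Suppose that $i<r$ distinct pivots have been selected and the residual is $R\ne0$. One round of the blocked method draws $b=\min\{B,r-i\}$ independent indices $s_1,\dots,s_b$ from the distribution in (1). With $\mathsf T=\{s_1,\dots,s_b\}$, it subtracts
$$
\widehat R=R(:,\mathsf T)R(\mathsf T,\mathsf T)^\dagger R(\mathsf T,:)=R^{1/2}\,\Pi\,R^{1/2},
$$
where $\Pi$ is the orthogonal projector onto the range of $R^{1/2}(:,\mathsf T)$. Thus $0\preceq\widehat R\preceq R$, and $\widehat Rw=Rw$ for every $w$ supported on $\mathsf T$.

**Proposition 3.** *Let $A\neq0$ be psd, and put $\rho=\operatorname{rank}_\mu(A)$. The conclusions of Theorem 1 hold for block size $B$ whenever*
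$$
r\ge(\rho+B-1)\bigl(1+\log(\operatorname{tr}A/\mu)\bigr).
$$

*Proof.* Condition on the history before one round. For a unit eigenvector $v$ of $R$ with eigenvalue $\lambda>0$, define
$$
w=\frac{\operatorname{tr}R}{b}\sum_{\ell=1}^b\frac{v(s_\ell)}{R(s_\ell,s_\ell)}\,I(:,s_\ell).
$$
The vector $v$ vanishes wherever the diagonal of $R$ does. Direct calculation therefore gives $\mathbb Ew=v$ and $\mathbb E[w^*Rw]=(\operatorname{tr}R+(b-1)\lambda)/b$. Since $\widehat Rw=Rw$, Cauchy–Schwarz shows that
$$
\lambda=\mathbb E[v^*\widehat Rw]
\le\sqrt{\mathbb E[v^*\widehat Rv]\cdot\frac{\operatorname{tr}R+(b-1)\lambda}{b}}.
$$
The resulting bound on $\lambda$ also holds when $\lambda=0$. Sum it over $\rho$ leading orthonormal eigenvectors and apply Cauchy–Schwarz once more:
$$
\operatorname{tr}R-\mu\le\sum_{m\le\rho}\lambda_m(R)
\le\sqrt{\frac{\rho+B-1}{b}\,(\operatorname{tr}R)\;\mathbb E\operatorname{tr}\widehat R}.
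\tag{13}
$$

Let $x_j$ be the expected residual trace after $j$ rounds, with a zero residual remaining zero, and put $J=\lceil r/B\rceil$. After $j<J$ rounds, at most $jB$ pivots have been selected. Unless the residual is zero, the next round has $b\ge b_j:=\min\{B,r-jB\}$. Taking expectations in (13) therefore gives (8) with $(\rho+B-1)/b_j$ in place of $\rho$.

Since $\sum_{j<J}b_j=r$, the assumption $x_J>2\mu$ would imply, exactly as in (9), that
$$
\frac{r}{\rho+B-1}<1+\log\frac{\operatorname{tr}A}{\mu}.
$$
Hence $x_J\le2\mu$. Further rounds only decrease the residual, and the passage to the preconditioner in Section 4.1 completes the proof. $\blacksquare$

## References

[1] M. Díaz, E. N. Epperly, Z. Frangella, J. A. Tropp, and R. J. Webber. Robust, randomized preconditioning for kernel ridge regression. arXiv:2304.12465.

[2] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* 78(5), 995–1041, 2025.

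[3] M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In *Proc. 27th ACM-SIAM Symposium on Discrete Algorithms*, 2016.

[4] Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] E. Carlen. Trace inequalities and quantum entropy: An introductory course. In *Entropy and the Quantum*, Contemp. Math. 529, 73–140, 2010.

[7] E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.

[8] R. Divan and M. A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.

[9] Q. Fang, J. Mou, L. Shi, M. Xu, and R. Zhang. Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473.

[10] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48(3), 569–579, 2002.

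[11] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

[12] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, no. 52, 2012.

[13] E. N. Epperly, J. A. Tropp, and R. J. Webber. Embrace rejection: Kernel matrix approximation by accelerated randomly pivoted Cholesky. *SIAM J. Matrix Anal. Appl.* 46(4), 2527–2557, 2025.

[14] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51(6), 1025–1041, 2004.

[15] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2, 225–247, 2006.
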